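# Efficient semi-parametric regression for multivariate point patterns with unknown background and unknown finite-range dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately covariate effects can be estimated from one multivariate point pattern when both a common background intensity and the dependence between points are unspecified. The pattern is modelled as an independent thinning of a stationary process with finite dependence range and smooth positive joint intensities. We fit multinomial logistic regressions to the types of $k$-tuples of points, $k=1,2,\dots$, and combine them. The resulting estimators are asymptotically normal for bounded non-degenerate covariates and any background bounded away from zero. Suppose further that covariates and background are stationary and ergodic, that the background has finite range given the covariates, and that the Papangelou intensity grows sublinearly. We then find the exact local asymptotic minimax risk among all estimators, over neighbourhoods generated by deleting a small fraction of the points. Our estimators attain it as the number of regressions grows. The conditions allow Neyman–Scott processes with smooth compactly supported kernels. Ordinary multinomial logistic regression is efficient under random labelling. In general no fixed order suffices: for every $k$, all estimating functions of order at most $k$ can have arbitrarily small efficiency, even if they use the true background and dependence.

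**Keywords:** Conditional composite likelihood, local asymptotic minimax risk, multinomial logistic regression, multivariate point process, semi-parametric efficiency.

## 1 Introduction

Maps of crimes, disease cases or species are often dominated by factors such as population density, which affect all types of points and cannot be modelled credibly. Building on Diggle and Rowlingson (1994), Hessellund et al. (2019) therefore studied intensity functions of the form
$$\lambda_i(u)=\lambda_0(u)\exp\{\gamma_{i0}+\gamma_i^{\mathsf T}z(u)\},\qquad i=1,\dots,p,\tag{1.1}$$
with observed covariates $z$ and an unspecified background $\lambda_0$. They showed that multinomial logistic regression of the types on $z$ gives asymptotically normal estimators of the contrasts $\beta_i=\gamma_i-\gamma_p$, without a parametric model for the dependence between points.

Model (1.1) is a spatial counterpart of Cox's regression model, in which partial likelihood is efficient (Begun et al., 1983). Multinomial regression ignores dependence, and several papers have sought to recover the lost efficiency. Guan et al. (2015) found the optimal first-order estimating function, or quasi-likelihood, for a parametric intensity. Xu et al. (2019) and Chu et al. (2022) developed it for models with an unspecified background, and Deng et al. (2017) considered a second-order version for stationary processes. These results concern optimality within a prescribed class of estimating functions. The semi-parametric efficiency bound of Lin et al. (2025) is for Poisson processes. To our knowledge, the best accuracy attainable by arbitrary estimators has not been determined when both background and dependence are unknown.

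There are three obstacles. First, the background cannot in general be estimated consistently as the window grows. Second, for a dependent process, conditioning on all point locations does not in general remove the background from the likelihood. Third, the data are one realization with an intractable likelihood and two infinite-dimensional nuisance parameters that are not orthogonal.

We solve the problem when the pattern is an independent thinning of a stationary process of unknown law, with finite range and smooth positive joint intensities. Thinning is a standard construction of inhomogeneous processes (Baddeley et al., 2000). It imposes stationarity of all orders, whereas Hessellund et al. (2019) restrict only low orders. Our results are as follows.

1. Multinomial regressions for the types of tuples of points can be combined into asymptotically normal estimators with positive semi-definite covariance estimates. This holds for bounded non-degenerate covariates and any fixed background bounded away from zero (Theorem 1).
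2. Under ergodicity, conditional finite range of the background, and a growth bound on the Papangelou intensity, these regressions exhaust the available information. We identify the local minimax risk over small deletions of points and show that it is attained in the limit (Theorem 2).
3. Under the same conditions, ordinary multinomial regression is efficient for randomly labelled patterns. For some Cox processes, however, estimating functions of any given order lose an arbitrarily large factor (Theorem 3).

Conditional likelihoods for the types of pairs were used to fit parametric pair correlation functions by Guan et al. (2008) and Hessellund et al. (2022). Jensen et al. (2025) use a conditional pseudo-likelihood in a related Markov model. Our estimator draws on the generalized method of moments (Hansen, 1982), growing families of moment conditions (Chamberlain, 1987; Newey, 1988), plug-in series estimation (Newey, 1994) and block variance estimation (Carlstein, 1986).

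The main new argument is the lower bound. We cut space twice: by a hidden random packing of tiles, which carries stationary changes of the dependence, and by a coarser fixed grid, which carries changes of the background. Erasing the gaps between tiles treats all types alike, so it cancels from the unbiasedness condition just as $\lambda_0$ does. This reduces the problem to one tile, where the efficient score can be expanded in sums over tuples.

Section 2 fixes notation and Section 3 introduces the estimators. Section 4 states the main results, Section 5 treats estimating functions of bounded order, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Background on multivariate point processes

A point of type $i\in\{1,\dots,p\}$, $p\ge2$, at $u\in\mathbb R^d$ is written $x=(u,i)$. Integration $\mathrm dx$ includes summation over $i$, and spatial distances use the maximum norm. A $k$-tuple $\mathbf x=(\mathbf u,\mathbf i)$ has *anchor* $u_1$ and *shape* $\mathbf s=(u_2-u_1,\dots,u_k-u_1)$. For a function $h$ of points or locations, $h[A]$ denotes the product of its values over the finite set or tuple $A$.

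Let $Y_B$ be the restriction of a point process $Y$ to locations in $B$. The joint intensities $\rho$ are defined by Campbell's formula
$$\mathrm E\sum_{\mathbf x\in Y^k}^{\ne}F(\mathbf x)=\int F(\mathbf x)\rho(\mathbf x)\,\mathrm d\mathbf x ,$$
where the sum is over tuples of distinct points. Write $\int\mathrm dA=\sum_{k\ge0}\frac1{k!}\int\mathrm dx_1\cdots\mathrm dx_k$ for integration over finite patterns in a cube $B$. The Janossy density $j_B$, when it exists, satisfies
$$\mathrm EF(Y_B)=\int F(A)j_B(A)\,\mathrm dA,\qquad \rho(A)=\int j_B(A\cup D)\,\mathrm dD .$$
The ratio $j_B(A\cup\{x\})/j_B(A)$ is the Papangelou intensity of $Y_B$.

For $0\le h\le1$, the thinning $A^h$ keeps each $x\in A$ independently with probability $h(x)$. Successive thinnings commute. A process or field has *range* $R$ if its restrictions to any two sets at distance at least $R$ are independent. The letters $c,C$ denote positive constants that may change from line to line, $\mathbf I$ is an identity matrix, and $\preceq$ is the order on symmetric matrices.

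## 3 Multinomial logistic regression for tuples of points

### 3.1 Semi-parametric model

Let $Y$ be a stationary multivariate point process with unknown law. We observe $z:\mathbb R^d\to\mathbb R^q$ and
$$X=Y^r,\qquad r(u,i)=\lambda_0(u)\exp\{\beta_i^{\mathsf T}z(u)\},\qquad\beta_p=0.\tag{3.1}$$
The intensities have the form (1.1), with the intercepts absorbed in $Y$. After rescaling, (3.1) includes Cox processes whose random intensities are bounded functions of the form (1.1) multiplied by stationary fields.

The target is $\beta=(\beta_1^{\mathsf T},\dots,\beta_{p-1}^{\mathsf T})^{\mathsf T}\in\mathbb R^{q_0}$, where $q_0=(p-1)q$. Define $v$ by $\beta^{\mathsf T}v(u,i)=\beta_i^{\mathsf T}z(u)$, and put $v(\mathbf x)=\sum_lv(x_l)$. The joint intensities of $X$ are $\lambda(\mathbf x)=r[\mathbf x]\rho(\mathbf x)$. Hence the type probabilities of a tuple at $\mathbf u$ are
$$\pi(\mathbf x)=\frac{\lambda(\mathbf u,\mathbf i)}{\sum_{\mathbf j}\lambda(\mathbf u,\mathbf j)}=\frac{\exp\{\beta^{\mathsf T}v(\mathbf u,\mathbf i)+\eta(\mathbf s,\mathbf i)\}}{\sum_{\mathbf j}\exp\{\beta^{\mathsf T}v(\mathbf u,\mathbf j)+\eta(\mathbf s,\mathbf j)\}},\tag{3.2}$$
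where $\eta(\mathbf s,\mathbf i)=\log\{\rho(\mathbf u,\mathbf i)/\rho(\mathbf u,(p,\dots,p))\}$. The background cancels for every $k$. For $k=2$, the function $\eta$ equals, up to intercepts, the logarithm of a ratio of cross pair correlation functions.

We write $\mathcal C_\pi g=g-\sum_{\mathbf j}g(\mathbf u,\mathbf j)\pi(\mathbf u,\mathbf j)$ for centring over types, and $\operatorname{cov}_\pi$ for the corresponding covariance at fixed $\mathbf u$.

### 3.2 The estimators and their covariance matrices

Let $W_n=[-n,n]^d$ and $N=|W_n|$. To avoid edge corrections, we suppose that the data are observed on $W_n$ enlarged by a margin of width $\sqrt n$. The margin has volume $o(N)$.

A *kernel* of order $k$ is a function $f$ of $\mathbf s$, $\mathbf i$ and $z(u_1+\cdot)$ that vanishes outside a bounded set of shapes. Put
$$U_V(f)=\sum^{\ne}_{\mathbf x\in X^k:\,u_1\in V}f(\mathbf x),\qquad U_n=U_{W_n}.$$

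A *box* is a closed dyadic cube of shapes on which no two locations coincide. For $k=1$ there is one trivial box. Fix a list of kernels in which $f_1,\dots,f_{q_0}$ are the components of $v$, of order one. The remaining kernels enumerate all functions
$$1\{\mathbf s\in Q,\ \mathbf i=\mathbf j\}\,\zeta\{z(u_1+\cdot)\}.$$
Here $Q$ is a box of any order, $\mathbf j$ is a type vector, and $\zeta$ is a finite, possibly empty, product of integrals of covariate components over dyadic cubes.

For a box $Q$ of order $k\ge2$, consider the functions of $(\mathbf s,\mathbf i)$ that vanish at $\mathbf i=(p,\dots,p)$ and are polynomials of degree at most $N^{1/\{12d(k-1)\}}$ in each coordinate of $\mathbf s$. Let $P$ be the vector of their $L^2$-orthonormal Legendre basis functions. For $k=1$, let $P$ consist of the indicators of types $1,\dots,p-1$.

Fix $K\ge q_0$ and proceed as follows.

1. Compute the slope estimator $\tilde\beta$ from ordinary multinomial logistic regression with intercepts.
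2. For each $j\le K$, use only tuples with shape in the box of $f_j$. In (3.2) set $\beta=\tilde\beta$ and $\eta=\alpha^{\mathsf T}P$, and maximize $U_n(\log\pi)$ over $\alpha$. With $\hat\pi$ the fitted probabilities, put
$$\hat f_j=\mathcal C_{\hat\pi}(f_j-\hat c^{\mathsf T}P),\qquad\hat c=[U_n\{\operatorname{cov}_{\hat\pi}(P,P)\}]^{-1}U_n\{\operatorname{cov}_{\hat\pi}(P,f_j)\}.$$
3. Let $\hat{\mathbf f}=(\hat f_1,\dots,\hat f_K)^{\mathsf T}$, each component being summed over tuples of its own order. Partition $W_n$ into congruent cubes $V$ with side between $\log n$ and $2\log n$, and put
$$\hat S=N^{-1}U_n(\hat{\mathbf f}v^{\mathsf T}),\qquad\hat\Sigma=N^{-1}\sum_VU_V(\hat{\mathbf f})U_V(\hat{\mathbf f})^{\mathsf T}.$$
4. With $\hat\Omega=(\hat\Sigma+\mathbf I/K)^{-1}$ and $\hat M=(\hat S^{\mathsf T}\hat\Omega\hat S)^{-1}\hat S^{\mathsf T}\hat\Omega$, define
$$\hat\beta_K=\tilde\beta+N^{-1}\hat MU_n(\hat{\mathbf f}),\qquad\hat V_K=\hat M\hat\Sigma\hat M^{\mathsf T}.\tag{3.3}$$

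If a maximizer or inverse does not exist, set $\hat\beta_K=0$ and $\hat V_K=\mathbf I$. All objective functions are concave, and $\hat V_K$ is positive semi-definite by construction. For $K=q_0$ we recover $\tilde\beta$.

### 3.3 The information matrix

Suppose now that the *environment* $e=(z,\lambda_0)$ is a stationary random field independent of $Y$. For kernels of the same order, define
$$\langle f,g\rangle=\mathrm E\sum_{\mathbf i}\int f(\mathbf x)g(\mathbf x)\lambda(\mathbf x)\,\mathrm d\mathbf s,\qquad u_1=0 .$$
A kernel with $\langle f,f\rangle<\infty$ is *admissible* if, almost everywhere,
$$\sum_{\mathbf i}f(\mathbf u,\mathbf i)\pi(\mathbf u,\mathbf i)=0\qquad\text{and}\qquad\mathrm E\{f(\mathbf x)\lambda(\mathbf x)\}=0.\tag{3.4}$$
The first condition makes $U_n(f)$ unbiased whatever the background. The second makes its mean insensitive to the law of $Y$.

For a finite formal sum $f$ of admissible kernels of various orders, extend $U_n$ and $S(f)=\langle f,v\rangle$ linearly, and put $\mathcal V(f)=\lim_nN^{-1}\mathrm EU_n(f)^2$. Define the symmetric matrix $\mathcal I$ by
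$$b^{\mathsf T}\mathcal Ib=\sup_f\{2b^{\mathsf T}S(f)-\mathcal V(f)\},\qquad b\in\mathbb R^{q_0}.\tag{3.5}$$
Appendix B shows that these quantities are well defined under the conditions of Theorem 2.

## 4 Asymptotic properties

### 4.1 Asymptotic normality for a fixed background

We use the following conditions.

- **C1** $Y$ has a finite range $R$.
- **C2** Each joint intensity of $Y$ is bounded. On tuples with distinct locations it is positive and infinitely differentiable.
- **C3** $|z|\le C$, $\lambda_0\ge c$ and $r\le1-c$.
- **C4** The smallest eigenvalue of $N^{-1}\int_{W_n}(1,z^{\mathsf T})^{\mathsf T}(1,z^{\mathsf T})\,\mathrm du$ has a positive lower limit.

The range need not be known. Neither isotropy of $Y$ nor smoothness of $z$ or $\lambda_0$ is assumed.

**Theorem 1.** *Let $z$ and $\lambda_0$ be fixed measurable functions and assume C1–C4. For every $K\ge q_0$, we have $\hat V_K=O_P(1)$ and*
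$$\sqrt N\,\hat V_K^{-1/2}(\hat\beta_K-\beta)\xrightarrow{d}\mathcal N(0,\mathbf I).$$

The proof is in Appendix A.

### 4.2 The local minimax risk

Efficiency requires three further conditions.

- **E1** The environment is stationary, ergodic and independent of $Y$, and $\operatorname{Var}z(0)$ is non-singular.
- **E2** Conditionally on $z$, the field $\lambda_0$ has range $R$.
- **E3** For every cube $B$ the density $j_B$ exists, and for every $\delta>0$ there is a $C$ such that $j_B(A\cup\{x\})\le(C+\delta|A|)\,j_B(A)$ for all $A$ and $x$.

E2 allows the background to depend on the whole covariate field, and also on unobserved finite-range noise. E3 holds for Cox processes with bounded random intensity. Multivariate Neyman–Scott processes with smooth compactly supported kernels satisfy C1, C2 and E3 (Lemma 4).

Our neighbourhoods of a model are generated by deleting points. An *$\varepsilon$-perturbation* is a sequence of models (3.1) with parameter $\beta^{(n)}\to\beta$, background $\kappa_n\lambda_0$ and stationary process $Y^{\sigma_n}$, where:

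- $\kappa_n(u)\in[0,1]$ is a random field that may depend on $e$. The pair $(e,\kappa_n)$ is independent of $Y$, and $N^{-1}\int_{W_n}(1-\kappa_n)\le\varepsilon$ with probability tending to one.
- $\sigma_n(u,i)\in[0,1]$ is a stationary random field independent of $(e,\kappa_n,Y)$. Its range and its derivatives of each order have deterministic bounds not depending on $n$. Moreover $\mathrm E\sigma_n(0,i)\ge1-\varepsilon$ for large $n$, and $\mathrm E|\sigma_n(0,i)-\sigma_n(0,p)|\to0$.

Let $\ell\ge0$ be a bounded, uniformly continuous loss with convex symmetric sublevel sets. For a sequence of estimators $\check\beta$, define
$$\mathcal R_\varepsilon(\check\beta)=\sup_{\varepsilon\text{-perturbations}}\ \limsup_{n\to\infty}\mathrm E\,\ell\{\sqrt N(\check\beta-\beta^{(n)})\},\qquad\mathcal R^*=\int\ell\,\mathrm d\mathcal N(0,\mathcal I^{-1}).$$

**Theorem 2.** *Assume C1–C3 and E1–E3. Then $\mathcal I$ is finite and positive definite, and the following hold.*

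*(a) For every $\varepsilon>0$ and every sequence of estimators, even one that uses $z$ on all of $\mathbb R^d$,*
$$\mathcal R_\varepsilon(\check\beta)\ge\mathcal R^*.$$

*(b) The estimators (3.3) satisfy*
$$\lim_{K\to\infty}\lim_{\varepsilon\downarrow0}\mathcal R_\varepsilon(\hat\beta_K)=\mathcal R^*.$$
*Consequently $\lim_{\varepsilon\downarrow0}\inf_{\check\beta}\mathcal R_\varepsilon(\check\beta)=\mathcal R^*$.*

*(c) In the unperturbed model, $\sqrt N(\hat\beta_K-\beta)\xrightarrow{d}\mathcal N(0,V_K)$, where $V_K\to\mathcal I^{-1}$ as $K\to\infty$.*

Part (a) is proved in Appendix C. The other statements and the next corollary are proved in Appendix B.

**Corollary 1.** *Consider a class of models satisfying the conditions of Theorem 2 with common constants in C1 and C3. Suppose that $|\beta|$, $\{\operatorname{Var}z(0)\}^{-1}$ and each joint intensity have common bounds, as do $1/\rho$ and each derivative of $\rho$ on each box. Then there is one sequence $K_n\to\infty$ such that, at every model in the class,*
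$$\limsup_n\mathrm E\,\ell\{\sqrt N(\hat\beta_{K_n}-\beta)\}\le\mathcal R^*.$$

**Remark 1.** A perturbed background or joint intensity may have zeros. This is not essential for (a). Replacing $\kappa_n$ by $\kappa_n+N^{-2}(1-\kappa_n)$, and likewise $\sigma_n$, restores positivity for each $n$ and changes the law of the data by $O(1/N)$ in total variation.

## 5 Comparison with estimating functions of bounded order

An estimating function of order at most $k$ is a statistic $\sum_{m\le k}\sum^{\ne}_{\mathbf x\in X_{W_n}^m}F_m(\mathbf x)$ minus its mean as a function of $\beta$. We allow the square-integrable weights $F_m$ to depend on the window, on $z$, and on the true $\beta$, background and law of $Y$. For scalar $\beta$, the Godambe information given the environment is $(\sum_m\int F_mv\lambda)^2$ divided by the variance of the statistic. Quasi-likelihood with known nuisance parameters maximizes it for $k=1$.

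**Theorem 3.** *(a) Assume the conditions of Theorem 2. If $Y$ is obtained by assigning independent, identically distributed types to the points of a stationary process, then $\tilde\beta$ has asymptotic covariance matrix $\mathcal I^{-1}/N$.*

*(b) For all $d,k\ge1$ there are constants $c,C$ with the following property. For every sufficiently large $M$ there is a bivariate Cox model with one covariate, satisfying the conditions of Theorem 2, in which $\mathcal I\ge cM$, while for $n\ge M$ every estimating function of order at most $k$ has Godambe information at most $CN$.*

The proof is in Appendix D. The gain in (b) is achieved at order $2k+1$. Thus triples of points, with both nuisance parameters unknown, can outperform quasi-likelihood with both known by an arbitrarily large factor.

## 6 Concluding remarks

Hessellund et al. (2019) use ratios of cross pair correlation functions to compute standard errors. Under our conditions, the corresponding ratios of all orders are enough for efficient estimation, and neither the background nor any individual joint intensity has to be estimated.

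The results have three limitations. First, Theorem 2 is a local minimax statement in which $n\to\infty$ before $\varepsilon\downarrow0$. We do not prove a convolution theorem at the unperturbed model. Second, E3 implies exponential moments of counts. Log Gaussian Cox processes with smooth finite-range covariances are therefore covered by Theorem 1 but not by Theorem 2. Third, we give no finite-sample rule for choosing $K$ or ordering the kernels.

# Appendix

Lemmas 1–4 are collected in Appendix E.

## A Proof of Theorem 1

Fix $K$. For later use we let $\beta$, the fixed environment and the law of $Y$ vary with $n$. We assume only the following, with constants not depending on $n$.

- **U1** The range and each joint intensity of $Y$ are bounded.
- **U2** On the boxes of $f_1,\dots,f_K$, we have $\rho\ge c$, and each derivative of $\rho$ is bounded.
- **U3** $|\beta|,|z|\le C$ and $r\le1-c$.
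- **U4** For shapes in these boxes, $N^{-1}\int_{W_n}\lambda_0[\mathbf u]\,\mathrm du_1\ge c$. The matrix in C4, with weight $\lambda_0(u)$ inserted, is $\succeq c\mathbf I$.

For large $n$ these follow from C1–C4. They imply $\pi\ge c$ on the boxes.

### A.1 Moment bounds

Split $W_n$ into unit cubes. Their contributions to $U_n(F)$ are independent beyond a fixed distance. Hence, for a vector- or matrix-valued $F$ on a box, with the Euclidean norm,
$$\mathrm E|U_n(F)-\mathrm EU_n(F)|^2\le CN\|F\|_\infty^2.\tag{A.1}$$
If $V$ lies in a unit cube, then $U_V(F)^2\le|Y_B|^kU_V(F^2)$ for a cube $B$ of fixed size. So if $|F|\le\bar F(\mathbf s)$, Campbell's formula gives
$$\mathrm EU_V(F)^2\le C\|\bar F\|_2^2.\tag{A.2}$$

If $Y_B$ were observed, the score for $\beta$ would be
$$\Gamma_B=\sum_{x\in Y_B}v(x)\frac{1\{x\in X\}-r(x)}{1-r(x)}.$$
Conditioning on $Y$ shows that, for $F$ supported on tuples in $B$,
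$$\operatorname{Var}\Gamma_B\preceq C|B|\mathbf I,\qquad\mathrm E\Big\{\Gamma_B\sum^{\ne}_{\mathbf x\in X^k}F(\mathbf x)\Big\}=\int Fv\lambda\,\mathrm d\mathbf x.\tag{A.3}$$

### A.2 The fitted probabilities

Fix $f=f_j$, with box $Q$. Put $J=N^{1/12}$ and $\langle F,G\rangle_n=N^{-1}\mathrm EU_n(FG)$, using tuples with shape in $Q$.

The usual bound on Legendre polynomials gives $|P|\le CJ$. By Jackson's theorem, a function with $m$ bounded derivatives on a cube is within $CD^{-m}$ of a polynomial of coordinatewise degree $D$. Thus $\|\eta-\alpha_*^{\mathsf T}P\|_\infty\le C/N$ for some $\alpha_*$.

If $g$ vanishes at $\mathbf i=(p,\dots,p)$, then $\operatorname{cov}_\pi(g,g)\ge c\sum_{\mathbf i}g^2$. By U2 and U4,
$$H_n:=\langle\mathcal C_\pi P,P^{\mathsf T}\rangle_n\succeq c\mathbf I.\tag{A.4}$$
For $k=1$ the same holds with $(v,P)$ in place of $P$. The normalized objective in Step 1 is therefore concave and, with probability tending to one, uniformly strongly concave near the truth. Its gradient at the truth is $O_P(N^{-1/2})$ by (A.1). Hence $\tilde\beta-\beta=O_P(N^{-1/2})$.

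In Step 2, the normalized gradient at $\alpha_*$ is
$$N^{-1}U_n(\mathcal C_\pi P)+O_P(JN^{-1/2})=O_P(JN^{-1/2}).$$
On the ball $|\alpha-\alpha_*|\le J^2N^{-1/2}$ the fitted probabilities exceed $\pi/2$ with probability tending to one. The negative Hessian there dominates
$$\tfrac12N^{-1}U_n\{\operatorname{cov}_\pi(P,P)\}=\tfrac12H_n+O_P(J^2N^{-1/2}).$$
By concavity, $|\hat\alpha-\alpha_*|=O_P(JN^{-1/2})$. Thus
$$\Delta:=(\tilde\beta-\beta)^{\mathsf T}v+\hat\alpha^{\mathsf T}P-\eta\quad\text{satisfies}\quad\|\Delta\|_\infty=O_P(J^2N^{-1/2}).$$

### A.3 Linear expansion

Define
$$c_n=H_n^{-1}\langle\mathcal C_\pi P,f\rangle_n,\qquad g=f-c_n^{\mathsf T}P,\qquad f_{j,n}=\mathcal C_\pi g.$$
Since $c_n$ is a projection coefficient, (A.4) gives $|c_n|\le C$. Hence $\|g\|_\infty\le CJ$, and $f_{j,n}$ has an envelope $\bar F(\mathbf s)$ with $\|\bar F\|_2\le C$.

The score equation is $U_n(\mathcal C_{\hat\pi}P)=0$, so $U_n(\hat f_j)=U_n(\mathcal C_{\hat\pi}g)$. Taylor's formula gives
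$$\mathcal C_{\hat\pi}g=\mathcal C_\pi g-\operatorname{cov}_\pi(g,\Delta)+O(J\|\Delta\|_\infty^2).$$
By (A.1) and the choice of $c_n$,
$$N^{-1}U_n\{\operatorname{cov}_\pi(g,P)\}=O_P(J^2N^{-1/2}),\qquad N^{-1}U_n\{\operatorname{cov}_\pi(g,v)\}=\langle f_{j,n},v\rangle_n+O_P(JN^{-1/2}).$$
Let $\mathbf f_n=(f_{j,n})_{j\le K}$ and $S_n=\langle\mathbf f_n,v^{\mathsf T}\rangle_n$. We obtain
$$N^{-1}U_n(\hat{\mathbf f})=N^{-1}U_n(\mathbf f_n)-S_n(\tilde\beta-\beta)+O_P(J^5/N),\tag{A.5}$$
and $J^5/N=o(N^{-1/2})$. Also,
$$\hat c-c_n=[U_n\{\operatorname{cov}_{\hat\pi}(P,P)\}]^{-1}U_n\{\operatorname{cov}_{\hat\pi}(P,g)\}=O_P(J^4N^{-1/2}),$$
so that
$$\|\hat f_j-f_{j,n}\|_\infty=O_P(J^5N^{-1/2})=O_P(N^{-1/12}).\tag{A.6}$$

### A.4 Covariance estimation and normality

Let $\Sigma_n=N^{-1}\operatorname{Var}U_n(\mathbf f_n)$. Both $S_n$ and $\Sigma_n$ are bounded, by the envelope bound and (A.2). From (A.1) and (A.6), $\hat S-S_n=o_P(1)$.

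By (A.6), $N^{-1}\sum_V|U_V(\hat{\mathbf f}-\mathbf f_n)|^2=o_P(1)$. The matrix $N^{-1}\sum_VU_V(\mathbf f_n)U_V(\mathbf f_n)^{\mathsf T}$ has mean $\Sigma_n+O(1/\log n)$, because only covariances across the boundaries of the cubes are omitted. Its entries have variance $O\{J^4(\log n)^{3d}/N\}$. Hence $\hat\Sigma-\Sigma_n=o_P(1)$.

Define $\Omega_n$, $M_n$ and $V_n=M_n\Sigma_nM_n^{\mathsf T}$ from $S_n$ and $\Sigma_n$ as in Step 4. The first $q_0$ rows of $S_n$ form a Schur complement of the matrix (A.4) for $(v,P)$, so they form a matrix $\succeq c\mathbf I$. Therefore $\mathcal I_{n,K}:=S_n^{\mathsf T}\Omega_nS_n\succeq c\mathbf I$, and (A.5) yields
$$\sqrt N(\hat\beta_K-\beta)=N^{-1/2}M_nU_n(\mathbf f_n)+o_P(1),\qquad\hat V_K-V_n=o_P(1).\tag{A.7}$$
Moreover
$$c\mathbf I\preceq V_n\preceq\mathcal I_{n,K}^{-1}.\tag{A.8}$$
The upper bound uses $\Sigma_n\preceq\Omega_n^{-1}$. The lower bound follows from $M_nS_n=\mathbf I$, (A.3) and the Cauchy–Schwarz inequality.

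For a centred $m$-dependent field on $\mathbb Z^d$ whose sum has variance one, the Kolmogorov distance of the sum from $\mathcal N(0,1)$ is at most $C(m,d)$ times the sum of the absolute third moments (Chen and Shao, 2004). For any standardized linear combination of the leading term in (A.7), this bound is $O(J^3N^{-1/2})=o(1)$. Theorem 1 follows. □

Since the sequence of models was arbitrary, we have also proved that
$$d_{\mathrm{BL}}\big(\text{law of }\sqrt N(\hat\beta_K-\beta),\ \mathcal N(0,V_n)\big)\to0\tag{A.9}$$
uniformly under U1–U4, where $d_{\mathrm{BL}}$ is the bounded Lipschitz distance.

## B Attainment of the bound

### B.1 The list of kernels is complete

Let $f$ be admissible. Given $e$, the contributions of unit cubes to $U_n(f)$ are centred and finitely dependent. They are also stationary. A contribution has second moment at most $\mathrm E\{|Y_B|^kU_V(f^2)\}$, and Lemma 1(a) gives
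$$\int(k+|D|)^kj_B(\mathbf x\cup D)\,\mathrm dD\le Cj_B(\mathbf x)\le C\rho(\mathbf x).$$
It follows that $\mathcal V(f)$ exists, also for finite sums of kernels, and that
$$\mathcal V(f)\le C\langle f,f\rangle,\tag{B.1}$$
where $C$ depends on $f$ only through its order and the size of its support.

By (A.3), $|S(f)|^2\le C\mathcal V(f)$ for all finite sums $f$, with $C$ independent of $f$. So (3.5) is the squared dual norm of a bounded linear functional on a pre-Hilbert space. It is therefore a finite quadratic form in $b$.

For each shape $\mathbf s$ in the box of $f_j$, let $w_j(\mathbf s,\cdot)$ minimize $\mathrm E\sum_{\mathbf i}\{\mathcal C_\pi(f_j-w)\}^2\lambda$ over non-random $w$ vanishing at $(p,\dots,p)$. The quadratic part is uniformly positive definite, so $w_j$ is bounded and measurable. The normal equations say that
$$f_j^\circ=\mathcal C_\pi(f_j-w_j)$$
is admissible. The difference $f_j-f_j^\circ$ is a function of $(\mathbf s,z)$ plus a function of $(\mathbf s,\mathbf i)$, and is thus orthogonal to every admissible kernel. So $f_j^\circ$ is the orthogonal projection of $f_j$ on the admissible kernels.

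The functions $\zeta$ span an algebra of bounded functions that generates the $\sigma$-field of $z$, viewed in $L^1_{\rm loc}$. Hence any admissible kernel is an $L^2$ limit of linear combinations of the $f_j$ with a common bounded support. Projecting shows the same for the $f_j^\circ$.

Let $S$ and $\Sigma$ be the sensitivity matrix and limiting covariance matrix of $\mathbf f^\circ=(f_j^\circ)_{j\le K}$, and let $\mathcal I_K=S^{\mathsf T}(\Sigma+\mathbf I/K)^{-1}S$. By (B.1),
$$b^{\mathsf T}\mathcal I_Kb=\max_{y\in\mathbb R^K}\{2y^{\mathsf T}Sb-y^{\mathsf T}\Sigma y-|y|^2/K\}\ \uparrow\ b^{\mathsf T}\mathcal Ib.\tag{B.2}$$
As in Section A.4, the first $q_0$ rows of $S$ are non-singular. Hence $\mathcal I\succeq\mathcal I_K\succ0$.

### B.2 Proof of Theorem 2(b) and (c)

Fix $K$ and an $\varepsilon$-perturbation, and condition on $(e,\kappa_n)$. The joint intensities of $Y^{\sigma_n}$ are $\rho(\mathbf x)\mathrm E\sigma_n[\mathbf x]$. With probability tending to one,
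$$\mathrm E\sigma_n[\mathbf x]\ge1-k\varepsilon,\qquad N^{-1}\int_{W_n}\kappa_n[\mathbf u]\,\mathrm du_1\ge1-k\varepsilon-o(1),\tag{B.3}$$
uniformly over bounded shapes of order $k$. So U1–U4 hold with probability tending to one if $\varepsilon$ is small. Write $\lambda'$ and $\pi'$ for the perturbed joint intensities and type probabilities. Then $\pi'\to\pi$ uniformly on the boxes.

We claim that
$$|S_n-S|+|\Sigma_n-\Sigma|\le C\varepsilon+o_P(1),\tag{B.4}$$
where $C$ does not depend on the perturbation.

Write $f_{j,n}=\mathcal C_{\pi'}(f_j-w_j+\delta_n)$, where $\delta_n=w_j-c_n^{\mathsf T}P$. Let $w_{j,n}$ be the $L^2$ projection of $w_j$ on the span of $P$. Test the normal equations for $c_n$ against $w_{j,n}-c_n^{\mathsf T}P$ and use (A.4). This gives
$$\|\delta_n\|_2\le C\|w_j-w_{j,n}\|_2+C\|D_n\|_2,\qquad D_n(\mathbf s,\mathbf i)=N^{-1}\int_{W_n}\mathcal C_{\pi'}(f_j-w_j)\,\lambda'\,\mathrm du_1.$$
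The first term tends to zero. By (B.3), $D_n$ is within $C\varepsilon+o_P(1)$ of $N^{-1}\int_{W_n}f_j^\circ\lambda\,\mathrm du_1$. The $L^2$ norm of the latter is $o_P(1)$, by (3.4), the mean ergodic theorem and dominated convergence. So $\|\delta_n\|_2\le C\varepsilon+o_P(1)$. Together with (B.3) and the ergodic theorem, this proves the claim for $S_n$.

For $\Sigma_n$, Campbell's formula expresses $\operatorname{Cov}\{U_n(F),U_n(G)\}$ in any model (3.1) as a finite sum of integrals of
$$F(\mathbf x)G(\mathbf x')\,r[\mathbf x\cup\mathbf x']\,\gamma(\mathbf x,\mathbf x'),\tag{B.5}$$
one for each way in which the tuples can share points. Here $\gamma=\rho(\mathbf x\cup\mathbf x')$ if they share a point, and $\gamma=\rho(\mathbf x\cup\mathbf x')-\rho(\mathbf x)\rho(\mathbf x')$ otherwise. Thus $\gamma$ is bounded and vanishes beyond a distance determined by the range. For envelopes $\bar F$ and $\bar G$, the integral of $\bar F\bar G$ over the remaining region is at most $CN\|\bar F\|_2\|\bar G\|_2$.

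First replace $\beta^{(n)}$, $\sigma_n(u,i)$ and $\pi'$ by $\beta$, $\sigma_n(u,p)$ and $\pi$, keeping $\delta_n$ fixed. By (B.5), this changes $\Sigma_n$ by $o(1)$.

The statistics now have mean zero even conditionally on $\sigma_n$, which acts as part of the background. Their covariance is therefore the mean of the conditional covariance. It is given by (B.5) with the *original* $r$ and $\gamma$, multiplied by $\kappa_n[\mathbf u\cup\mathbf u']\,\mathrm E\sigma_n[\mathbf u\cup\mathbf u']$. In particular, the range of $\sigma_n$ no longer affects the constants.

Removing $\delta_n$, and then removing this multiplier by (B.3), costs $C\varepsilon+o_P(1)$. What remains is $N^{-1}\operatorname{Var}\{U_n(\mathbf f^\circ)\mid e\}$ in the unperturbed model. It converges to $\Sigma$ by the ergodic theorem. This proves (B.4).

By Anderson's (1955) lemma, a Gaussian integral of $\ell$ is smallest at mean zero and increases with the covariance matrix. Thus (A.8), (A.9) and (B.4) give
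$$\lim_{\varepsilon\downarrow0}\mathcal R_\varepsilon(\hat\beta_K)\le\int\ell\,\mathrm d\mathcal N(0,\mathcal I_K^{-1}).$$
With (B.2) and part (a), this proves (b).

The unperturbed model is an $\varepsilon$-perturbation for every $\varepsilon$. There $V_n$ converges in probability to a matrix $V_K\preceq\mathcal I_K^{-1}$. This is the covariance matrix of a vector of admissible sums with sensitivity $\mathbf I$, so (3.5) gives $V_K\succeq\mathcal I^{-1}$. This proves (c). □

### B.3 Proof of Corollary 1

For each $K$, (A.9) is uniform over the class and over environments whose design matrix in C4 has a fixed positive lower bound. Choose $K_n\to\infty$ so slowly that this uniform convergence persists.

The kernels $f_{j,n}$ do not depend on $K$, so the formula in (B.2) shows that $\mathcal I_{n,K}$ increases with $K$. For fixed $K$ and large $n$, the approximating covariance for $\hat\beta_{K_n}$ is thus at most $\mathcal I_{n,K}^{-1}$, which converges in probability to $\mathcal I_K^{-1}$. Apply Anderson's lemma and let $K\to\infty$. □

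## C Proof of the lower bound

Let $\mathcal H$ be the set of smooth functions $h(u,i)$ with values in $[0,1/2]$, and let $\mathcal H_0$ consist of those not depending on $i$. For $a>R$, put $T=[0,a-R]^d$.

### C.1 The information in one tile

**Proposition 1.** *Let $\psi=\psi(z,X_T)$ be square integrable. Suppose that*
$$\mathrm E\{\psi(z,X_T^h)\mid z\}=0\quad(h\in\mathcal H_0),\qquad\mathrm E\psi(z,X_T^h)=0\quad(h\in\mathcal H).\tag{C.1}$$
*Then, for every $b$,*
$$2\mathrm E(\psi\,b^{\mathsf T}\Gamma_T)-\mathrm E\psi^2\le a^d\,b^{\mathsf T}\mathcal Ib.$$

*Proof.* By Lemma 2(a) and (b), $\psi$ is an $L^2$ limit of functions
$$\psi'=\sum_{D\subseteq X_T,\ |D|\le m}s^{|D|}\phi(z,D),\qquad s<1.$$
It suffices to treat $\psi'$. By Lemma 2(c), the constant term vanishes and each order of $\phi$ satisfies (3.4) on $T$. Define
$$g_k(\mathbf x)=\frac{s^k}{k!}\int\phi\{z(t+\cdot),\mathbf x-t\}\,1\{\mathbf u\subset T+t\}\,\mathrm dt,\qquad g=\sum_{k=1}^mg_k.$$
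By stationarity and Lemma 2(a), the $g_k$ are admissible kernels. By (A.3), $S(g)=\mathrm E(\psi'\Gamma_T)$.

Let $\psi'_t$ be $\psi'$ evaluated on the translate $T+t$. The difference $U_n(g)-\int_{W_n}\psi'_t\,\mathrm dt$ consists of $O(n^{d-1})$ boundary terms. Given $e$ they are centred and finitely dependent, and they have bounded second moments. So the difference has variance $o(N)$.

For each $t$, the variables $\psi'_{t+a\mathbf l}$, $\mathbf l\in\mathbb Z^d$, are independent and centred given $e$. Minkowski's inequality therefore gives
$$\Big\|\int_{[0,Ma)^d}\psi'_t\,\mathrm dt\Big\|_{L^2}\le\int_{[0,a)^d}\Big\|\sum_{\mathbf l\in\{0,\dots,M-1\}^d}\psi'_{t+a\mathbf l}\Big\|_{L^2}\mathrm dt=a^dM^{d/2}\|\psi'\|_{L^2}.$$
Thus $\mathcal V(g)\le a^d\mathrm E\psi'^2$. Insert $f=g/a^d$ in (3.5). □

### C.2 Construction of the perturbations

Fix $\varepsilon>0$.

*Tiles.* Let $\mathcal T$ be a packing from Lemma 3 with side $a$, independent of $(e,Y,X)$. The tiles $T+t$, $t\in\mathcal T$, are at least $R$ apart. Take a smooth $\chi$ with values in $[0,1]$ and support in the interior of $T$, and put $\sigma(u)=\sum_{t\in\mathcal T}\chi(u-t)$. Choose $a$, the packing and $\chi$ so that $\mathrm E\sigma(0)\ge1-\varepsilon/2$.

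*Blocks.* Let $R'$ exceed the range of $\mathcal T$ by $2a$. Put $B=[R',L-R']^d$, and let $\kappa$ be the indicator of the union of the blocks $B+L\mathbf l$, $\mathbf l\in\mathbb Z^d$. Choose $L$ so that $|B|/L^d\ge1-\varepsilon/2$ and $z$ is ergodic under $L\mathbb Z^d$.

The last requirement excludes only countably many $L$. Indeed, Fourier expansion of a non-constant $L\mathbb Z^d$-invariant function produces an eigenfunction of the translations with non-zero frequency in $L^{-1}\mathbb Z^d$, and there are only countably many eigenfrequencies.

*Parameters.* Choose finitely many $h_j\in\mathcal H_0$, $h'_j\in\mathcal H$ and measurable weights $0\le\omega_j(z)\le1$. For small $\theta=(b,\tau,\tau')$ with $\tau_j,\tau'_j\ge0$, make three changes.

- Replace $\beta$ by $\beta+b$.
- Independently for each block, select index $j$ with probability $\tau_j\omega_j\{z(L\mathbf l+\cdot)\}$, and otherwise no index. If $j$ is selected, multiply $\kappa$ on that block by $h_j(\cdot-L\mathbf l)$.
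- Independently for each tile, select index $j$ with probability $\tau'_j$, and otherwise no index. If $j$ is selected, multiply $\sigma$ on that tile by $h'_j(\cdot-t)$.

For fixed $\vartheta$, the models with $\theta=\vartheta/\sqrt N$ form an $\varepsilon$-perturbation. The packing is not observed. By C1, E2 and the choice of $R'$, the patterns in different blocks are independent given $z$, for every $\theta$.

*Scores.* Let $\mathcal T_B$ index the tiles meeting $B$. The cubes $t+[0,a)^d$, $t\in\mathcal T_B$, are disjoint and lie in $[0,L]^d$. Hence
$$\nu:=\mathrm E|\mathcal T_B|\le(L/a)^d.\tag{C.2}$$
At $\theta=0$, the pattern observed in $B$ is $Z=X_B^\sigma$. We claim that the likelihood ratio for $z$ and the pattern in $B$ satisfies
$$\mathcal L_\theta=1+\theta^{\mathsf T}\xi+O(|\theta|^2)\quad\text{in }L^2,\qquad\mathrm E(\xi\mid z)=0.\tag{C.3}$$

To see this, take as complete data $e$, $\mathcal T$ and two patterns. The first is $Y$ on the tiles of $\mathcal T_B$, thinned by the selected functions, each applied to whole tiles. The second is its further thinning by $r$ at $\beta+b$.

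The tiles are independent and bounded in number, and all selected functions are at most $1/2$. By Lemma 1(b), the likelihood ratio of the first pattern is a polynomial in $(\tau,\tau')$ with bounded coefficients. The conditional likelihood ratio of the second is a product of Bernoulli ratios. By C3, it and its first two derivatives are bounded by an exponential of the number of points, which is square integrable by Lemma 1(a). This proves the expansion for the complete data.

The observed pattern is a thinning by $\sigma1_B$ that does not involve $\theta$. Taking conditional expectations gives the expansion in (C.3), and $\mathrm E(\mathcal L_\theta\mid z)=1$ gives $\mathrm E(\xi\mid z)=0$.

Let $Z^{h,t}$ be $Z$ thinned by $h(\cdot-t)$ on the tile $T+t$ only. For square-integrable $\psi=\psi(z,Z)$, the three kinds of components of $\xi$ satisfy
$$\begin{aligned}\mathrm E(\psi\xi_\beta)&=\mathrm E\sum_{t\in\mathcal T_B}\psi\,\Gamma_{T+t},\\ \mathrm E(\psi\xi_{\omega,h})&=\mathrm E\big[\omega(z)\{\psi(z,Z^h)-\psi\}\big],\\ \mathrm E(\psi\xi'_h)&=\mathrm E\sum_{t\in\mathcal T_B}\{\psi(z,Z^{h,t})-\psi\}.\end{aligned}\tag{C.4}$$

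### C.3 The information in one block

**Proposition 2.** *Let $\psi$ be the residual of $b^{\mathsf T}\xi_\beta$ after projection on the closed span of all possible scores $\xi_{\omega,h}$ and $\xi'_h$. Then $\mathrm E\psi^2\le L^d\,b^{\mathsf T}\mathcal Ib$.*

*Proof.* **Step 1: the hidden packing cancels.** All scores are centred given $z$, and hence so is $\psi$. By (C.4), $\mathrm E\{\psi(z,Z^h)\mid z\}=0$ for $h\in\mathcal H_0$. Put $\bar\lambda=\mathrm E(\lambda\mid z)$. Lemma 2(c), applied to $Z$, gives $\phi(z,\emptyset)=0$ and
$$\mathrm E(\sigma[\mathbf u])\sum_{\mathbf i}\phi(z,\mathbf x)\bar\lambda(\mathbf x)=0$$
for almost all $z$ and $\mathbf u\in B^k$. The sum does not depend on $\mathcal T$, and $\sigma\ge0$. By Fubini's theorem the same identity therefore holds with $\sigma[\mathbf u]$ in place of its mean, for almost every $\mathcal T$.

Campbell's formula and Lemma 2(a) now give
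$$\mathrm E\{\psi_s(z,Z^g)\mid z,\mathcal T\}=0,\qquad s<1,$$
for every $0\le g\le1$ that does not depend on the type. The function $g$ may depend on $\mathcal T$.

Given $(z,\mathcal T)$, the law of $Z^{h,t}$ is at most $C$ times that of $Z$, by Lemma 1(b) applied to one tile. We may therefore let $s\uparrow1$ using Lemma 2(b). We obtain
$$\mathrm E(\psi\mid z,\mathcal T)=0,\qquad\mathrm E\{\psi(z,Z^{h,t})\mid z,\mathcal T\}=0\quad(h\in\mathcal H_0,\ t\in\mathcal T_B).\tag{C.5}$$

**Step 2: projection on the tiles.** Given $(z,\mathcal T)$, the pairs $(X_{T+t},\Gamma_{T+t})$, $t\in\mathcal T_B$, are independent by C1 and E2. As in Hájek's (1968) projection, put
$$\psi^t(z,\mathcal T,X_{T+t})=\mathrm E(\psi\mid z,\mathcal T,X_{T+t}).$$
This function is obtained by integrating out the other tiles and the thinning by $\sigma1_B$. By (C.5) the $\psi^t$ are conditionally centred, and hence conditionally orthogonal. Writing $\mathrm E'$ for expectation given $(z,\mathcal T)$, we have
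$$\begin{gathered}\sum_t\mathrm E'(\psi^t)^2\le\mathrm E'\psi^2,\qquad\mathrm E'(\psi^t\Gamma_{T+t})=\mathrm E'(\psi\Gamma_{T+t}),\\ \mathrm E'\psi^t\big(z,\mathcal T,X_{T+t}^{h(\cdot-t)}\big)=\mathrm E'\psi(z,Z^{h,t})\quad(h\in\mathcal H).\end{gathered}\tag{C.6}$$

**Step 3: averaging.** Move every tile to $T$ and average over the packing:
$$\bar\psi(z,A)=\frac1\nu\int\sum_{t\in\mathcal T_B}\psi^t\{z(\cdot-t),\mathcal T,A+t\}\,\Pr(\mathrm d\mathcal T).$$
The triple $(e,Y,X)$ is stationary and independent of $\mathcal T$. Jensen's inequality, (C.4) and (C.6) thus give
$$\nu\,\mathrm E\bar\psi^2\le\mathrm E\psi^2,\qquad\nu\,\mathrm E(\bar\psi\,\Gamma_T)=\mathrm E(\psi\xi_\beta).$$
By (C.5) and (C.6), $\bar\psi$ satisfies the first condition in (C.1). It also satisfies the second, because for $h\in\mathcal H$
$$\nu\,\mathrm E\bar\psi(z,X_T^h)=\mathrm E\sum_{t\in\mathcal T_B}\psi(z,Z^{h,t})=\mathrm E(\psi\xi'_h)+\mathrm E(|\mathcal T_B|\psi)=0.$$
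Since $\mathrm E\psi^2=\mathrm E(\psi\,b^{\mathsf T}\xi_\beta)$, Proposition 1 and (C.2) yield
$$\mathrm E\psi^2=2\mathrm E(\psi\,b^{\mathsf T}\xi_\beta)-\mathrm E\psi^2\le\nu\{2\mathrm E(\bar\psi\,b^{\mathsf T}\Gamma_T)-\mathrm E\bar\psi^2\}\le L^d\,b^{\mathsf T}\mathcal Ib.\qquad\square$$

### C.4 Proof of Theorem 2(a)

Fix $\delta>0$. By Proposition 2, finitely many nuisance directions can be chosen so that $\mathcal J=L^{-d}\mathrm E(\xi\xi^{\mathsf T})$ satisfies
$$\min_{\tau,\tau'}\ (b,\tau,\tau')^{\mathsf T}\mathcal J(b,\tau,\tau')\le b^{\mathsf T}(\mathcal I+\delta\mathbf I)b\quad\text{for all }b.\tag{C.7}$$
The minimum here is over real vectors.

Give the estimator all blocks meeting the observation window. There are $(1+o(1))N/L^d$ of them. At $\theta=\vartheta/\sqrt N$, the remainders in (C.3) are independent and centred given $z$, with total second moment $O(1/N)$. The block scores $\xi_{\mathbf l}$ are also independent and centred given $z$.

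By ergodicity under $L\mathbb Z^d$, for almost every $z$ the conditional variances of $N^{-1/2}\xi_{\mathbf l}$ sum to $\mathcal J+o(1)$, and the Lindeberg condition holds. Hence $N^{-1}\sum\xi_{\mathbf l}\xi_{\mathbf l}^{\mathsf T}\to\mathcal J$ and $N^{-1/2}\max|\xi_{\mathbf l}|\to0$ in probability. Expanding the logarithm shows that the log likelihood ratio is
$$\vartheta^{\mathsf T}\Xi_n-\tfrac12\vartheta^{\mathsf T}\mathcal J\vartheta+o_P(1),\qquad\Xi_n=N^{-1/2}\sum_{\mathbf l}\xi_{\mathbf l}\xrightarrow{d}\mathcal N(0,\mathcal J).$$

We finish with the Bayes argument behind the local minimax theorem (Hájek, 1972). Take a finitely supported prior on the cone of permitted $\vartheta=(b,\tau,\tau')$. The Bayes risk for estimating $b$ is the expectation at $\vartheta=0$ of a non-negative continuous function of finitely many likelihood ratios. Its lower limit is therefore at least the Bayes risk in the experiment $\mathcal N(\mathcal J\vartheta,\mathcal J)$.

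This Gaussian Bayes risk is unchanged when the prior is translated, and every finite set can be translated into the cone. So the sign restrictions on $\tau$ and $\tau'$ can be dropped.

The loss is bounded and uniformly continuous, and the Gaussian experiment is continuous in total variation. Finitely supported priors therefore approximate the Bayes risk of the prior $\mathcal N(0,\mathbf I/\delta')$. The posterior under this prior is Gaussian with covariance $(\mathcal J+\delta'\mathbf I)^{-1}$. By (C.7), its block for $b$ dominates $(\mathcal I+2\delta\mathbf I)^{-1}$ when $\delta'$ is small. By Anderson's lemma, the Bayes risk is at least $\int\ell\,\mathrm d\mathcal N\{0,(\mathcal I+2\delta\mathbf I)^{-1}\}$.

Each support point of a finite prior in the cone gives an $\varepsilon$-perturbation. So $\mathcal R_\varepsilon(\check\beta)$ is at least this integral. Let $\delta\downarrow0$. □

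## D Proof of Theorem 3

### D.1 Random labelling

Given $e$ and the locations of $X$, the types are independent with probabilities $\pi(u,i)$. Let $v^\circ=(f_1^\circ,\dots,f_{q_0}^\circ)^{\mathsf T}$, and let $f$ be admissible. The conditional covariance of $f(\mathbf x)$ and $v^\circ(x')$ vanishes unless $x'$ belongs to $\mathbf x$. Hence
$$\lim_nN^{-1}\mathrm E\{U_n(f)U_n(v^\circ)\}=\Big\langle f,\sum_lv^\circ(x_l)\Big\rangle=S(f).$$
The last equality follows from (3.4), because $v(\mathbf x)-\sum_lv^\circ(x_l)$ is a function of the types plus a function of $(\mathbf u,z)$.

So the supremum in (3.5) is attained at $f=b^{\mathsf T}v^\circ$, and for $K=q_0$ we have $S=\Sigma=\mathcal I$. Thus $V_{q_0}=\mathcal I^{-1}$. Since $\hat\beta_{q_0}=\tilde\beta$, part (a) follows. □

### D.2 No fixed order is sufficient

*The model.* Take $p=2$, $\beta=0$ and $\lambda_0=1/2$. Let $z$ take independent symmetric values $\pm1$ on the cells of a uniformly shifted grid of side $M$.

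Let $G'$ have density proportional to $(y-1)^2(2-y)^2$ on $[1,2]$. Its Fisher information for scale is finite. Let $G$ be its Gaussian quadrature law with $k+1$ nodes $y_0,\dots,y_k$. Then $G$ has positive weights and the same moments as $G'$ up to order $2k+1$.

Let $\mathcal T$ be a packing from Lemma 3 with side $3$ and positive intensity $\nu_0$. Let $\chi\not\equiv0$ be smooth, with values in $[0,1]$ and support in $[0,1]^d$. We call the sets $t+[0,1]^d$ patches. With independent marks $A_t\sim G$, let $Y$ be the Cox process driven by
$$\Lambda(u,1)=1+M\sum_{t\in\mathcal T}A_t\chi(u-t),\qquad\Lambda(u,2)=1+M\sum_{t\in\mathcal T}\chi(u-t).$$
This field is positive and bounded, has bounded derivatives, and has a finite range not depending on $M$. All conditions of Theorem 2 hold.

*Order at most $k$.* The Godambe information depends only on joint intensities up to order $2k$. It is therefore unchanged if $G$ is replaced by $G'$. Under $G'$ we bound it by the Cramér–Rao inequality, using complete data consisting of $\mathcal T$ and the following.

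- The points generated by the constant terms of $\Lambda$. These carry information at most $N$.
- For each patch on which $z$ is constant, the variable $A_te^{\beta z}$ and the points generated by the patch. Given this variable, the law of the points is free of $\beta$. The information is at most $C$ per patch.
- For each other patch, $A_t$ and the points it generates. The information is at most $CM$ per patch.

For $n\ge M$, the expected number of patches of the last kind meeting $W_n$ is at most $CN/M$. The total information is thus at most $CN$.

*Order $m=2k+1$.* Let $(t_1,\dots,t_m)=(y_0,y_1,y_1,\dots,y_k,y_k)$, and put
$$H(y)=\prod_l(y-t_l),\qquad F(\mathbf i)=\prod_l\big(1\{i_l=1\}-t_l1\{i_l=2\}\big).$$
For $A\sim G$ we have $H(A)=0$ and $\mathrm E\{AH'(A)\}=G(\{y_0\})\,y_0H'(y_0)>0$.

Choose $0<\delta<1$ so that $\chi_m(\mathbf s)=\int\chi[\mathbf u]\,\mathrm du_1\ge c$ for $|\mathbf s|\le\delta$. A tuple with such a shape meets at most one patch. Define
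$$f=z(u_1)\,1\{|\mathbf s|\le\delta\}\,\{F(\mathbf i)-\mu(\mathbf s)\},\qquad\mu(\mathbf s)=\sum_{\mathbf i}F(\mathbf i)\pi(\mathbf x).$$
Since $\lambda$ does not depend on $z$ and $\mathrm Ez=0$, this kernel is admissible.

Because $H(A_t)=0$,
$$\sum_{\mathbf i}F(\mathbf i)\Lambda[\mathbf x]=\prod_l\{\Lambda(u_l,1)-t_l\Lambda(u_l,2)\}=O(M^{m-1}).$$
Also $\sum_{\mathbf i}\rho\ge cM^m$, so $\mu=O(1/M)$. Given $(z,\Lambda)$, the contribution of a unit cube to $U_n(f)$ thus has mean $O(M^{m-1})$. Its conditional variance is $O(M^{2m-1})$, since for a Poisson process only tuples sharing a point contribute. Hence $\mathcal V(f)=O(M^{2m-1})$.

Let $n_1$ be the number of ones in $\mathbf i$. Then
$$\rho(\mathbf x)=\nu_0M^m\chi_m(\mathbf s)\,\mathrm EA^{n_1}+O(M^{m-1}),\qquad\sum_{\mathbf i}F(\mathbf i)\,n_1A^{n_1}=AH'(A),$$
and $\mathrm E\{z(u_1)z(u_l)\}=1+O(1/M)$. It follows that
$$S(f)=\nu_0(M/2)^m\,\mathrm E\{AH'(A)\}\int_{|\mathbf s|\le\delta}\chi_m(\mathbf s)\,\mathrm d\mathbf s+O(M^{m-1}).$$
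For large $M$ we conclude that $\mathcal I\ge S(f)^2/\mathcal V(f)\ge cM$. □

## E Auxiliary lemmas

**Lemma 1.** *Assume E3 and fix a cube $B$. For $t\ge0$ and $0<s<1$ there is a constant $C_{s,t}$ such that the following hold for all $F\ge0$.*

*(a) $\int t^{|D|}j_B(A\cup D)\,\mathrm dD\le C_{s,t}\,s^{-|A|}j_B(A)$. In particular $\mathrm Et^{|Y_B|}<\infty$.*

*(b) If $0\le h\le s$, then $\mathrm E\{F(Y_B^h)\,t^{|Y_B\setminus Y_B^h|}\}\le C_{s,t}\,\mathrm EF(Y_B)$.*

*(c) $\mathrm EF(Y_B^s)\le C\,\mathrm EF(Y_B)$, with $C$ not depending on $s$.*

*Proof.* Put $w=p|B|$. Iterating E3 and summing the binomial series gives, for $\delta tw<1$,
$$\int t^{|D|}j_B(A\cup D)\,\mathrm dD\le j_B(A)\sum_{k\ge0}\frac{(tw)^k}{k!}\prod_{l=0}^{k-1}\{C+\delta(|A|+l)\}=j_B(A)(1-\delta tw)^{-|A|-C/\delta}.$$
Choosing $\delta$ with $1-\delta tw\ge s$ proves (a).

The left side of (b) equals
$$\iint F(A)\,h[A]\,t^{|D|}(1-h)[D]\,j_B(A\cup D)\,\mathrm dD\,\mathrm dA,$$
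so (b) follows from (a).

For (c), use this identity with $h=s$ and $t=1$. Then apply the first display with $1-s$ in place of $t$ and $\delta w=1/2$. The density of $Y_B^s$ relative to $Y_B$ is at most $2^{C/\delta}\{2s/(1+s)\}^{|A|}\le2^{C/\delta}$. □

The next lemma uses Möbius inversion on finite patterns, also known as the inverse $K$-transform (Kondratiev and Kuna, 2002).

**Lemma 2.** *Assume E3. Let $Z=Y_B^\varrho$, where $\varrho$ is a random retention function and $(z,\varrho)$ is independent of $Y$. Put $\lambda_Z(\mathbf x)=\rho(\mathbf x)\mathrm E(\varrho[\mathbf x]\mid z)$. For square-integrable $\psi(z,Z)$, define*
$$\phi(z,D)=\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}\psi(z,D'),\qquad\psi_s(z,A)=\sum_{D\subseteq A}s^{|D|}\phi(z,D).$$

*(a) For $0<s<1$, the sum $\sum_{D\subseteq Z}s^{|D|}|\phi(z,D)|$ is square integrable.*

*(b) $\psi_s(z,Z)\to\psi(z,Z)$ in $L^2$ as $s\uparrow1$.*

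*(c) If $\mathrm E\{\psi(z,Z^h)\mid z\}=0$ for all $h\in\mathcal H_0$, then $\phi(z,\emptyset)=0$ and $\sum_{\mathbf i}\phi\lambda_Z=0$ almost everywhere at each order. If $\mathrm E\psi(z,Z^h)=0$ for all $h\in\mathcal H$, then $\mathrm E(\phi\lambda_Z)=0$ almost everywhere at each order.*

*Proof.* Inversion gives $\psi(z,A)=\sum_{D\subseteq A}\phi(z,D)$. For fixed $z$ and $A$ it follows that
$$\mathrm E\psi(z,A^h)=\sum_{D\subseteq A}h[D]\phi(z,D).\tag{E.1}$$
In particular $\psi_s(z,A)=\mathrm E\psi(z,A^s)$.

(a) With $t=(1+s)/(1-s)$,
$$\sum_{D\subseteq A}s^{|D|}|\phi(z,D)|\le\sum_{D\subseteq A}s^{|D|}(1+s)^{|A\setminus D|}|\psi(z,D)|=\mathrm E\{|\psi(z,A^s)|\,t^{|A\setminus A^s|}\}.$$
Couple the thinnings so that $Z^s=(Y_B^s)^\varrho$ and $Z\setminus Z^s\subseteq Y_B\setminus Y_B^s$. Apply Jensen's inequality and then Lemma 1(b), with $t^2$ and $F(A)=\mathrm E\psi(z,A^\varrho)^2$. The second moment in (a) is then at most $C_{s,t^2}\mathrm E\psi^2$.

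(b) By Jensen's inequality and Lemma 1(c), the maps $\psi\mapsto\psi_s$ are uniformly bounded on $L^2$. They converge to the identity on bounded functions by dominated convergence, and hence on all of $L^2$.

(c) Replace $h$ by $sh$ in (E.1), with rational $0\le s\le1$, and take expectations given $z$. By (a) the result is an absolutely convergent power series in $s$. It vanishes, so each coefficient vanishes. The constant term is $\phi(z,\emptyset)$. By Campbell's formula the other terms give
$$\int_{B^k}h[\mathbf u]\sum_{\mathbf i}\phi(z,\mathbf x)\lambda_Z(\mathbf x)\,\mathrm d\mathbf u=0.$$
Using a countable uniformly dense family of $h$ and homogeneity, this holds outside one null set of $z$ for all continuous $h\ge0$. The inner sum is symmetric and integrable in $\mathbf u$. By polarization it is orthogonal to all products $h_1(u_1)\cdots h_k(u_k)$, so it vanishes. The second statement follows in the same way, with unconditional expectations and $h$ depending on the type. □

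The following packing is a variant of Matheron's dead leaves construction.

**Lemma 3.** *For $a,\delta>0$ there is a stationary point process $\mathcal T$ on $\mathbb R^d$, of finite range, such that the cubes $t+[0,a)^d$, $t\in\mathcal T$, are disjoint and cover the origin with probability at least $1-\delta$.*

*Proof.* Place large cubes of side $ma$ according to a Poisson process of intensity $\mu(ma)^{-d}$, and give them independent uniform marks. Divide each into $m^d$ cubes of side $a$. Keep a small cube if it meets no large cube with a smaller mark than its own. The kept cubes are disjoint, and the construction has finite range.

The origin is covered unless no large cube contains it, or some large cube not containing it lies within distance $a$ of it. These events have total probability at most $e^{-\mu}+\mu\{(1+2/m)^d-1\}$. Choose $\mu$ large and then $m$ large. □

**Lemma 4.** *Let $\Phi_l$ be finitely many independent stationary Poisson processes of positive intensity. Let $g_{il}\ge0$ be smooth and compactly supported, with $\sum_lg_{il}\not\equiv0$ for each $i$. The Cox process driven by $\Lambda(u,i)=\sum_l\sum_{y\in\Phi_l}g_{il}(u-y)$ satisfies C1, C2 and E3.*

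*Proof.* The range is clearly finite. The joint intensities are finite sums of products of integrals of products of shifted kernels, so they are smooth and bounded.

For a cube $B$ we have $j_B(A)=\mathrm E\{\Lambda[A]\exp(-\int_B\Lambda)\}$. Only parents in a larger cube matter. Let $M$ be their number, which is Poisson distributed. Partition the larger cube into small cells, so that for each $(u,i)$ with $u\in B$ some $g_{il}(u-\cdot)$ exceeds a fixed positive constant on a whole cell.

For an integer $t\ge1$, the event that every cell contains exactly $t$ points of each $\Phi_l$ has probability at least $(c/t)^{Ct}$. On this event $ct\le\Lambda\le Ct$ throughout $B$. Taking $t=1$ shows that $j_B$, and hence $\rho$, is bounded below on patterns of any fixed size. For $m=|A|\ge3$, taking $t=\lceil m/\log m\rceil$ gives
$$j_B(A)\ge(cm/\log m)^m.$$

Since $\Lambda\le C_0M$ on $B$ for a constant $C_0$,
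$$j_B(A\cup\{x\})\le C_0\delta m\,j_B(A)+\mathrm E\big[(C_0M)^{m+1}1\{M>\delta m\}\big].$$
Use $M^{m+1}\le(m+1)!\,e^M$ and the Poisson tail. The last term is then at most $C_\delta^m\,m^{(1-\delta)m}$, which is smaller than $j_B(A)$ for large $m$. For bounded $m$ it is at most $Cj_B(A)$. As $\delta$ is arbitrary, E3 follows. □
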